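# Linear Recurrent Memory Works in Every POMDP: Θ(N) Layers Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent networks are known to track hidden states when the dynamics are deterministic or nearly so. We determine the depth they need in an arbitrary partially observable Markov decision process (POMDP) with $N$ states. (i) A stack of $O(N)$ non-expansive linear recurrences of width $O(N^3)$ reproduces the belief vector with high probability under every policy. No determinism, mixing or observability is assumed. The size depends on neither the horizon nor the accuracy, and logarithmically many bits of fixed-point precision suffice. The same memory supports near-optimal decoding and control. (ii) The depth is optimal: with any width that is independent of the horizon, $\Omega(N)$ layers are necessary, although one layer tracks every deterministic automaton.

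## 1 Introduction

An agent in a POMDP needs memory. The ideal memory is the belief vector, the posterior distribution of the hidden state. *Linear recurrent neural networks* (linear RNNs) are a successful substitute (Lu et al., 2023). They train in parallel across time, and they are kept stable by transition matrices that do not expand the state. The belief, however, is renormalized after every observation, and a linear recurrence cannot divide by its own state.

Zhao et al. (2026) asked why linear memory works nevertheless. They reproduced the log-belief exactly under deterministic transitions. Under nearly deterministic transitions, they matched the order of the Bayes decoding error. Their analysis leaves open general stochastic dynamics, and even nearly deterministic dynamics in which actions merge states. Siems et al. (2026) gave reasons to doubt that a general positive result exists.

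We prove two results for $N$ states, horizon $H$ and accuracy $\eta$.

1. **Every POMDP has a stable linear memory whose size depends only on $N$** (Theorem 4.1). A network with $O(N)$ layers of width $O(N^3)$ outputs all $H$ beliefs to within $\eta$, with probability $1-\eta$, under any policy. It tolerates inverse-polynomial noise in every coordinate at every step.
2. **Linear depth is necessary** (Theorem 5.1). There is a POMDP with $45L+15$ states in which the Bayes decoder is almost always right, while every stable $L$-layer network of fixed width does asymptotically no better than guessing.

The proofs suggest three lessons about linear memory.

1. Nearly deterministic dynamics are the general case in disguise. At a suitable time scale, every POMDP either forgets or moves groups of states by a perturbed permutation.
2. Hidden randomness is paid for in depth, while the horizon is paid for only in precision.
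3. The recurrent layers can be the same for all environments. Only the input embedding and the prior need to change.

## 2 Related Work

The closest works are Zhao et al. (2026) and Siems et al. (2026). The latter show that natural linear representations of the belief decay exponentially on adversarial sequences. They suggest that stable tracking needs either renormalization inside the recurrence or constraints on what is revealed. We show that it is enough for the observations to come from the model, even if the actions are adversarial.

Earlier general constructions have depth logarithmic in the horizon, through parallel scans (Hassan et al., 2021) or Transformers (Hu et al., 2024). Short windows suffice under observability assumptions (Golowich et al., 2023). Depth independent of the horizon is known for deterministic automata (Liu et al., 2023; Grazzi et al., 2025), through the theorem of Krohn and Rhodes (1965). Theorem 4.1 is a counterpart for Bayes filters. On the negative side, Zubić et al. (2026) prove depth lower bounds through communication complexity. Those bounds become vacuous when the state space is fixed and the precision grows, which is our regime.

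We borrow several ideas. The induction on rank is inspired by factorization forests (Simon, 1990) and by the decomposition of inhomogeneous Markov chains into non-communicating streams (Sonin, 2008). One component of our network is the permutation filter of Zhao et al. We select columns by maximal volume (Goreinov and Tyrtyshnikov, 2001) and by anchor rows (Arora et al., 2012). The lower bound uses computation in $A_5$ (Barrington, 1989), masking by random group elements (Kilian, 1988), and mixing in groups without one-dimensional characters other than the trivial one (Gowers, 2008).

## 3 Preliminaries

### 3.1 Notation

Let $N\ge2$. We write $u\lesssim v$ if $u\le N^cv$ for an absolute constant $c$, so the choice of matrix norm does not matter under $\lesssim$. The $r$-th largest singular value is $\sigma_r$, with $\sigma_{N+1}=0$. Matrix inequalities are entrywise. In products over time, later factors stand on the left.

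The *overlap* of two probability vectors is $\sum_i\min(\nu_i,\nu'_i)=1-\frac12\|\nu-\nu'\|_1$. For a positive matrix $X$, let $\widehat X$ be $X$ with each column scaled to sum to one. Let $\iota_r(X)$ be the minimum, over sets of $r$ columns of $\widehat X$, of their largest pairwise overlap.

### 3.2 POMDPs and the Belief Vector

The initial state has law $\pi_0$. Action $a$ moves the state by a column-stochastic matrix $T(a)$. The new state emits a one-hot observation $y$ through an emission matrix $E$. The belief satisfies $\alpha_0=\pi_0$ and

$$\alpha_k\propto M(a_{k-1},y_k)\,\alpha_{k-1},\qquad M(a,y)=\operatorname{diag}(E^\top y)\,T(a).\tag{1}$$

A policy may be randomized and may depend on the whole history.

### 3.3 Linear Recurrent Memory

A network with $L$ layers and width $d$ has states $z^\ell_k\in\mathbb R^d$, initialized in $[-1,1]^d$, that evolve as

$$z_k^\ell=A^\ell(b_k^\ell)\,z_{k-1}^\ell+\phi^\ell(b_k^\ell)+e_k^\ell,\qquad b_k^\ell=(a_{k-1},y_k,z_k^1,\dots,z_k^{\ell-1}).\tag{2}$$

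The output $\widehat\alpha_k$ is a function of $b_k^{L+1}$. The maps $A^\ell$ and $\phi^\ell$ may be nonlinear, but they never see their own layer. Each layer is therefore a single parallel scan.

The network is *stable* in a given norm if $\|A^\ell\|\le1$ in the induced norm and $\|\phi^\ell\|_\infty\le1$, for all arguments. *Noise of size $\delta$* means $\|e_k^\ell\|_\infty\le\delta$. The noise may depend on the history up to time $k$ and on independent randomness. This covers fixed-point rounding with $\log_2(1/\delta)$ fractional bits.

**Remark 3.1.** Dropping the normalization in (1) gives a one-layer linear filter. Its state shrinks like the probability of the observations, typically as $e^{-\Theta(k)}$. Inverse-polynomial noise therefore overwhelms it after $O(\log H)$ steps.

## 4 Arbitrary Transitions

### 4.1 Main Results

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every $N$-state POMDP, horizon $H$ and $\eta\in(0,1)$, there is a network with at most $CN$ layers and width at most $CN^3$, stable in every $\ell_p$ norm, such that*

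$$\mathbb P\Big[\max_{k\le H}\|\widehat\alpha_k-\alpha_k\|_1\le\eta\Big]\ge1-\eta\tag{3}$$

*under every policy and every noise of size $(\eta/(NH))^C$.*

*The POMDP enters only through $\pi_0$ and the embedding $(a,y)\mapsto M(a,y)$. Every other map uses $N^{O(1)}$ arithmetic operations, comparisons, roundings, exponentials and logarithms.*

**Corollary 4.2.** *At each time $k\le H$, the decoder $\arg\max\widehat\alpha_k$ has error probability at most $2\eta$ above the Bayes error. For rewards in $[0,1]$, some policy that depends only on $(k,\widehat\alpha_k)$ has expected $H$-step return within $3H^2\eta$ of the optimum.*

*Proof.* The decoder loses at most $\|\widehat\alpha_k-\alpha_k\|_1$ in posterior probability, which gives the first claim. For the second, let $Q_k^*(\alpha,a)$ be the optimal action-value function. It is a maximum of linear functions of $\alpha$ with coefficients in $[0,H]$, so it is $H$-Lipschitz. Act greedily for $Q_k^*(\widehat\alpha_k,\cdot)$. Theorem 4.1 applies to this policy too. Each action has expected suboptimality at most $2H\eta+H\eta$, and the loss in return is the sum of these $H$ terms. ∎

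For example, let $T(a)=D(a)+\varepsilon Q(a)$ with arbitrary deterministic matrices $D(a)$, and fix any $c$. A network whose size does not depend on $\varepsilon$ then decodes to within $\varepsilon^c$ of the Bayes error for $\varepsilon^{-c}$ steps, using $O(\log(N/\varepsilon))$ bits per coordinate.

### 4.2 Construction

Fix the auxiliary randomness, so that actions and noise are functions of the history. Let $K=\lceil(NH/\eta)^{c_0}\rceil$ and $\delta=K^{-40}$. The absolute constant $c_0$ is chosen so that $K$ exceeds every fixed polynomial in $N$, $H$, $1/\eta$ and $\log K$ that occurs below.

**Smoothing.** We first treat a smoothed process. Just before and just after each step, its state is resampled uniformly with probability $N/K$. Its step matrices are $JM(a,y)J$, where $J=(1-N/K)I+\mathbf 1\mathbf 1^\top/K$. Let $\alpha'_k$ be its belief. For $I=(s,t]$, let $M_I$ be the product of the step matrices in $I$, scaled so that $M_I\alpha'_s=\alpha'_t$.

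These matrices multiply under concatenation of intervals. Each has the form $JXJ$ with $X\ge0$, and the scaling forces the entries of $X$ to have sum in $[1,K]$. Hence

$$M_I\text{ has entries in }[K^{-2},K]\text{ and column sums in }[K^{-1},K].\tag{4}$$

**Levels.** The network is a hierarchy of *levels*, each made of $O(1)$ layers of width $O(N^3)$. A level cuts time into blocks at stopping times. At the end of block $b$ it outputs a positive matrix $X_b$. The lowest level cuts after every step and outputs the step matrix.

Each higher level merges consecutive blocks of the level below. It maintains the *open product* of the matrices received since its last cut, and it outputs this product at its next cut. Outputs are scaled to have largest entry one, clipped below at $K^{-30}$, and rounded to the grid $K^{-30}\mathbb Z$.

A level is *accurate* if all levels below it are accurate and its own products are correct up to a positive scalar and entrywise factors $\exp(\pm K^{-25})$. Such factors multiply under products of positive matrices, and fewer than $K$ of them enter any product. For the analysis, we may therefore rescale the outputs of an accurate level so that every interval $I$ of its blocks satisfies

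$$\exp(-K^{-23})\,M_I\le X_I\le M_I,\qquad X_I=\prod_{b\in I}X_b.\tag{5}$$

In particular, $\|X_I-M_I\|_2\le K^{-21}$. By (4), rounding an output causes relative error $O(K^{-27})$, which is within the allowance.

A level has *rank $r$* if $\sigma_{r+1}(M_b)\le K^{-15}$ for each completed block $b$. The lowest level has rank $N$. The next three lemmas lower the rank by one. Each holds on all histories of the smoothed process outside an event of probability $O(H/K)$. They are proved in Appendix A.

**Lemma 4.3 (Forgetting).** *Let blocks be cut at stopping times. Let $X_b$ be positive matrices that satisfy (5) and are known, up to scale, at the ends of their blocks. For $r\ge2$, every interval $I$ of blocks with $\sigma_r(X_I)>K^{-20}$ satisfies $\sum_{b\in I}\iota_r(X_b)\lesssim\log K$.*

**Lemma 4.4 (Skipping).** *Above an accurate level of rank $r\ge2$, one can build an accurate level with the following property. Every interval $I$ of lower-level blocks with $\iota_r(X_I)\le1/(4N)$ contains $\lesssim\log^2K$ cuts of the new level.*

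**Lemma 4.5 (Merging).** *Let $c$ be a positive integer. Above an accurate level, $3c$ accurate levels merge the blocks into consecutive groups of a fixed size $m\ge(N\log K)^c$.*

Lemma 4.4 is the central step. A stretch of time that keeps $r$ states distinguishable is compressed into a few blocks, however long it is.

*Proof of Theorem 4.1.* **Lowering the rank.** Take an accurate level of rank $r\ge2$ and apply Lemma 4.4. For the analysis, divide the new blocks into groups of $m_1\lesssim\log^2K$, where $m_1$ exceeds the bound in that lemma. The product of the lower-level matrices over each group then has $\iota_r>1/(4N)$.

The groups end at stopping times, so Lemma 4.3 applies to these products. For some $m_2\lesssim\log K$, the product over any $m_2$ consecutive groups has $\sigma_r\le K^{-20}$.

Now apply Lemma 4.5 with an absolute $c$ for which $m\ge m_1(m_2+1)$. Each merged block $I$ contains $m_2$ consecutive groups. By (4) and (5), $\sigma_r(X_I)\lesssim K^{-18}$, and so $\sigma_r(M_I)\le K^{-15}$. We have obtained an accurate level of rank $r-1$ using $O(1)$ layers. After $N-1$ repetitions, the top level has rank one.

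**Readout.** At time $k$, multiply the open products of all levels with the last completed top-level output, if there is one. The result $Y_k$ equals $M_{(s,k]}$ up to a scalar and entrywise factors $\exp(\pm K^{-23})$. Here $s$ is the start of that block, or $s=0$ if there is none. Output $\widehat\alpha_k=Y_k\pi_0/\mathbf 1^\top Y_k\pi_0$.

If $s=0$, then $\|\widehat\alpha_k-\alpha'_k\|_1\le K^{-22}$. Otherwise, (4) gives $\sigma_2(\widehat M_{(s,k]})\lesssim K^{-13}$. Two columns $t,t'$ of $\widehat M_{(s,k]}$ satisfy $t_i-t'_i=\sum_j(t_it'_j-t'_it_j)$, and each $2\times2$ minor is at most $\sigma_1\sigma_2$ in absolute value. All columns are therefore within $K^{-12}$ of each other. Both $\alpha'_k$ and the normalization of $M_{(s,k]}\pi_0$ are mixtures of these columns. Thus $\|\widehat\alpha_k-\alpha'_k\|_1\le\eta/2$ for all $k\le H$, except with probability $O(NH/K)$.

**Removing the smoothing.** The original and smoothed processes can be coupled to agree with probability at least $1-2NH/K$. This transfers the last bound to the original process. It also bounds the total variation distance between the two joint laws of the history and the state. The triangle inequality then gives $\mathbb E\|\alpha_k-\alpha'_k\|_1\le8NH/K$. Markov's inequality and a union bound over $k$ yield (3). ∎

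## 5 Necessity of Depth

A deterministic automaton is tracked by one layer of width $N$, because its transition matrices are non-expansive in $\ell_1$. The same holds for any POMDP with uninformative observations. Conditioning on observations changes the picture.

**Theorem 5.1.** *For every $L\ge1$, there is a finite POMDP with $45L+15$ states and two observations with the following property. Fix a width $d$, a norm on $\mathbb R^d$ and a constant $C>0$. For every sufficiently large $H$, there are a policy and a time $k\le H$ at which:*

1. *the Bayes decoding error is $o(1)$;*
2. *every stable network with $L$ layers and width $d$ has decoding error at least $4/5-o(1)$, when the noise coordinates are independent and uniform on $[-H^{-C},H^{-C}]$.*

*Here $o(1)$ refers to $H\to\infty$. The maps of the network may be arbitrary measurable functions that depend on $H$.*

By Corollary 4.2, such a network cannot satisfy (3) with $\eta=1/4$. The least depth at which Theorem 4.1 holds with a width independent of $H$ is therefore $\Theta(N)$.

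**The environment.** Let $\mathcal S_0,\dots,\mathcal S_L$ be disjoint copies of $\{1,\dots,5\}$. The *positions of tier $\ell$* are the elements of $\mathcal S_\ell$ and, for $\ell\ge1$, of $\mathcal S_\ell\times\{1,2\}$. A state is a position together with a tag, which is *idle*, *armed* or *fired*. The observation tells whether the tag is fired. The initial state is $1\in\mathcal S_L$, idle.

The actions are all column-stochastic matrices with entries in $\{0,\frac12,1\}$. A move that should occur with probability $1-2^{-j}$ is implemented by $j$ actions.

**The gates.** For $h\in A_5$, we define a randomized procedure $\mathrm{Gate}_\ell(h)$. Its purpose is to apply $h$ to $\mathcal S_\ell$ and fix all higher tiers, while hiding $h$ from the first $\ell$ layers. $\mathrm{Gate}_0(h)$ is a single action.

For $\ell\ge1$, the parameters are integers $R$ and $n_\ell$, and a power $\epsilon=\epsilon_\ell$ of $\frac12$. Put $q_\ell=\epsilon^R/2$. The gate makes $n_\ell$ *attempts*. Each attempt draws a uniform $g\in A_5$, a uniform pair $i<j$ in $\{1,\dots,R\}$, and a uniform $v\in\{i,j\}$. It then runs three phases.

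1. *Split.* Move each $x\in\mathcal S_\ell$ to $(x,1)$ or $(x,2)$ with equal probability.
2. *Write.* For $t=1,\dots,R$ and each of the ten positions $(x,\beta)$, do the following.
   - With probability $1-\epsilon$, move $(x,\beta)$ to $1\in\mathcal S_{\ell-1}$.
   - Call $\mathrm{Gate}_{\ell-1}$. Its argument is the cycle $(1\,2\,3)$ if $\beta=1$ and $t\le v$, or if $\beta=2$ and $t>v$. Otherwise its argument is the identity.
   - Move $1\in\mathcal S_{\ell-1}$ to $(x,\beta)$ and $2\in\mathcal S_{\ell-1}$ to $x$.
3. *Test.* By arming and then randomly disarming, leave the tag armed with probability $\epsilon^{R-i}$ at $(x,1)$, $\epsilon^j$ at $(x,2)$, zero on $\mathcal S_\ell$, and $q_\ell$ on higher tiers. In one action, turn armed tags into fired ones, send an armed $(x,1)$ to $g(x)$, and send every other $(x,\beta)$ to $x$. Then reset the tag. Pad this phase to a fixed length.

The *label* $\gamma$ of the attempt is $g$ if a firing was observed and $v=i$. Otherwise it is the identity. The gate ends with one action that applies $u=h\Gamma^{-1}$ to $\mathcal S_\ell$, where $\Gamma$ is the product of the labels.

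In the *ideal process*, the same procedure is run, but each tier-$\ell$ test fires according to an independent coin of bias $q_\ell$. The next two lemmas are proved in Appendix B.

**Lemma 5.2 (The gates work).** *Let $\rho_0=0$ and $\rho_\ell=10Rn_\ell\rho_{\ell-1}+n_\ell q_\ell\epsilon_\ell$. Start $\mathrm{Gate}_\ell(h)$ from an idle position $x$ in $\mathcal S_\ell$ or in a higher tier. The joint law of the history and the final state is within $\rho_\ell$, in total variation, of an ideal history together with the idle state $h(x)$.*

**Lemma 5.3 (The gates hide).** *There are a constant $R$ and an integer $m'=H^{o(1)}$, chosen independently of the network, with the following property. Suppose that $n_\ell q_\ell=m'$ for all $\ell$ and that $\mathrm{Gate}_L$ takes fewer than $H$ steps. In the ideal process, the laws of the network state after $\mathrm{Gate}_L(h)$, for different $h$, are within $O(H^{-2})$ in total variation.*

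*Proof of Theorem 5.1.* For $\ell=L,\dots,1$ in turn, let $1/\epsilon_\ell$ be the least power of two above $m'\log H\prod_{j>\ell}(10Rn_j)$, and set $n_\ell=m'/q_\ell$. Since $L$ and $R$ are constants, the total length is $H^{o(1)}$. Moreover, $\rho_L\le L/\log H$.

The policy draws a uniform $h\in A_5$, runs $\mathrm{Gate}_L(h)$, and then takes one identity action. By Lemma 5.2, the final position is $h(1)$ with probability $1-o(1)$.

The history determines the argument of every gate, by induction on $\ell$. Indeed, the arguments of the sub-calls reveal $v$, the test actions reveal $i,j,g$, and $h=u\Gamma$. This proves the first claim.

By Lemmas 5.2 and 5.3, the joint law of the network's output and $h$ is within $o(1)$ of a product law. Since $h(1)$ is uniform on five values, the second claim follows. ∎

## 6 Discussion and Limitations

These are results about representation. The maps between layers are explicit but discontinuous, the constants are large, and we do not show that training finds the construction. Depth $O(N)$ improves on a scan of depth $O(\log H)$ only when the horizon is long relative to the number of states.

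The guarantee covers a finite horizon and observations drawn from the model. It does not cover every observation sequence. The noise model is additive. Number formats with a sufficiently long exponent can run the filter of Remark 3.1 directly (Heinsen and Kozachkov, 2025), because they move the renormalization into the arithmetic.

Theorem 5.1 concerns tracking under an external policy, with a width independent of $H$. It remains open whether optimal control alone needs linear depth, and how depth trades against a width that grows with $H$.

## 7 Conclusions

Stable linear recurrences can track the belief of every finite POMDP, at logarithmic precision and with a size that depends only on the number of states. The depth required is $\Theta(N)$. The permutation filter that solves the deterministic case serves as a building block for the general one.

## A Proofs for Section 4

### A.1 Registers and Martingales

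A *register* is a group of coordinates in one layer. A matrix-valued register is updated column by column. Every transition below has $\ell_1$ and $\ell_\infty$ norm at most one, and hence $\ell_p$ norm at most one by interpolation. A register therefore stays within $H\delta\le K^{-39}$, entrywise, of the noise-free recursion with the same inputs.

An *exact register* receives grid values of magnitude at most $K$, stored after division by $K$. Its transitions are $0/1$ matrices with at most one $1$ in each row and column. Higher layers recover its noise-free content by rounding. Exact registers can hold a value until it is overwritten, add, count, delay a signal, and compose permutations.

The other registers are multiplied by a matrix when a block arrives, and they are left unchanged otherwise. To restart one after a cut, use the zero transition on the next step. The input on that step is the usual transition applied to the initial value.

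For a probability vector $\nu$ known at time $s$, the process $t\mapsto\mathbf 1^\top M_{(s,t]}\nu$ is a nonnegative martingale starting at one. This holds because $\sum_yJM(a,y)J$ is column-stochastic. Averaging such processes, or chaining them multiplicatively at stopping times, gives further martingales. If $\nu_{b-1}$ is known when block $b$ starts, Ville's maximal inequality gives

$$\mathbb P\Big[\exists n:\ \prod_{b=b_0}^n\mathbf 1^\top M_b\nu_{b-1}>t\Big]\le\frac1t.\tag{6}$$

We always take a union bound over the at most $H$ starting blocks $b_0$. On a history where some $\nu_{b-1}$ is not defined below, we take it to be uniform. By (5), the resulting bounds also hold with $X_b$ in place of $M_b$.

### A.2 Main Lemmas

**Proof of Lemma 4.3.** For $V\in\mathbb R^{N\times r}$ and a positive vector $\mu$, define
$$\Phi(V,\mu)=\det\big(V^\top\operatorname{diag}(\mu)^{-1}V\big).$$
Let $V$ consist of $r$ columns of the identity, so that $\Phi(V,\mathbf 1)=1$. Iterate Lemma A.1 along $I$ and apply (6) with $t=2^NK$. Simultaneously for all choices of $V$,
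$$\Phi(X_IV,X_I\mathbf 1)\le(2^NK)^re^{-\Sigma/(2N)},\qquad\Sigma=\sum_{b\in I}\iota_r(X_b).$$
The entries of $X_I\mathbf 1$ are at most $NK$. The principal $r\times r$ minors of $X_I^\top X_I$ sum to the $r$-th elementary symmetric polynomial of its eigenvalues. Hence
$$K^{-40r}<\sum_V\det(V^\top X_I^\top X_IV)\le2^N(2^NNK^2)^re^{-\Sigma/(2N)}.$$
Taking logarithms gives $\Sigma\lesssim\log K$. ∎

**Proof of Lemma 4.5.** One level can merge $N$ blocks by holding them in exact registers and multiplying them at readout. This takes width $O(N^3)$.

One level can also merge $n=\lceil\log K/\log N\rceil$ blocks. Start from $Z=I$ and update $Z\leftarrow X_bZ/(\mathbf 1^\top X_b\mathbf 1)$. By (6) with uniform $\nu$ and $t=K$, the denominators multiply to at most $N^nK\le NK^2$. By (4) and (5), every nonempty product then has entries at least $K^{-5}$. The noise is negligible in comparison, so the level is accurate.

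Two levels of the first kind and one of the second merge $N^2n\ge N\log K$ blocks. Repeat this $c$ times. ∎

**Proof of Lemma 4.4.**

*Step 1: coordinates.* A *frame* of $X$ is a matrix $U$ formed by $r$ columns of $\widehat X$ whose largest pairwise overlap $\iota(U)$ is at most $1/(4N)$. Assign each row to a column of $U$ in which its entry is largest. Let $R\in\{0,1\}^{r\times N}$ be the indicator matrix of this assignment. Then $RU$ is column-stochastic, and its off-diagonal entries are at most $\iota(U)$. With $W=(RU)^{-1}R$, we obtain

$$\|RU-I\|_1\le2N\iota(U)\le\tfrac12,\qquad WU=I,\qquad\|W\|_1\le2.\tag{7}$$

The lower level has rank $r$, so (4) and (5) give $\sigma_{r+1}(\widehat X_b)\le\zeta:=K^{-13}$. Apply the selection rule of Lemma A.2 to each $X_b$. When it succeeds, it gives $U_b,R_b,W_b$ with

$$X_b=U_bW_bX_b+F_b,\qquad\|F_b\|\lesssim K^{-12}.\tag{8}$$

Call $b\ge2$ *regular* if the rule succeeds for both $b-1$ and $b$. All other blocks are *irregular*. For regular $b$, let $D_b$ be the diagonal matrix whose entries $D_b(1),\dots,D_b(r)$ are the column sums of $X_bU_{b-1}$. Define
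$$S_b=R_bX_bU_{b-1}D_b^{-1},\qquad G_b=(R_bU_b)^{-1}S_b.$$
Then $S_b$ is column-stochastic and $W_bX_bU_{b-1}=G_bD_b$.

Let $P_b$ be the entrywise rounding of $S_b$ if $b$ is regular and this rounding is a permutation matrix. Otherwise let $P_b=I$. An exact register computes $\Pi_b=P_b\Pi_{b-1}$, starting from $I$. From now on, replace $U_b$ by $U_b\Pi_b$ and $R_b$ by $\Pi_b^\top R_b$, and redefine $W_b,D_b,S_b,G_b$ accordingly. This turns each $P_b$ into the identity.

Let $\psi_b$ be the sum of the absolute entries of $G_b-I$, rounded up to the grid. By (7) and Lemma A.3,

$$\psi_b\lesssim\iota(U_b)+(1-|\det S_b|)+K^{-30},\qquad|\det G_b|\le e^{4N^2\iota(U_b)-(1-|\det S_b|)}.\tag{9}$$

*Step 2: cuts.* Exact registers accumulate two sums, starting from zero and ignoring irregular blocks:
$$\Psi_b=\Psi_{b-1}+\psi_b,\qquad w_b(l)=w_{b-1}(l)+\log\frac{D_b(l)}{D_b(1)}.$$
The increments of $w$ are rounded to the grid. Together, $\Pi_b$ and $w_b$ form the permutation filter of Zhao et al. (2026), applied to blocks.

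Another exact register holds integers $n_b(l)$, initially zero. The entry $n_b(l)$ is overwritten by the integer nearest to $w_b(l)$ in two cases:

- $w_b(l)$ is within $\frac14$ of an integer;
- $|w_b(l)-w_{b-1}(l)|>\frac14$.

By induction, $|w_b(l)-n_b(l)|\le\frac34$ always, and this distance is at most $\frac12$ after an overwrite. Consequently, if $n(l)$ changes at $b$ and next changes at $b'$, then $w(l)$ oscillates by at least $\frac14$ on $[b,b']$.

The new level cuts after block $b$ if $b$ is irregular, if $n_b\ne n_{b-1}$, or if $\lfloor\Psi_b\rfloor\ne\lfloor\Psi_{b-1}\rfloor$. Each register depends only on those introduced before it, so $O(1)$ layers suffice.

*Step 3: the open product.* Put $\Lambda_b=\operatorname{diag}(e^{w_b-n_b})$ and $\theta=K^{-5}$. A register holds $x\in\mathbb R^{r\times N}$ and $x'\in\mathbb R^{N\times N}$, which represent
$$Z=U_b\Lambda_bx+\theta x'.$$
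After a cut, it restarts at $(0,I)$, and the readout returns the identity until a block arrives. At a block $b$ without a cut, the register is multiplied by $B_b/\kappa_b$, where $\kappa_b=\max(1,\|B_b\|_1,\|B_b\|_\infty)$ and

$$B_b=\frac1{D_b(1)}\begin{pmatrix}\Lambda_b^{-1}G_bD_b\Lambda_{b-1}&\theta\Lambda_b^{-1}W_bX_b\\ \theta^{-1}F_bU_{b-1}\Lambda_{b-1}&F_b\end{pmatrix}.$$

The matrix $B_b$ does not depend on the scale of $X_b$. By (8), the update replaces $Z$ by exactly $X_bZ/(D_b(1)\kappa_b)$. At a block with a cut, the register is left unchanged. The level then outputs $X_bZ$, reading $Z$ in the coordinates of block $b-1$.

Since $D_b(1)\ge1/(2K)$, the three submatrices of $B_b$ other than the upper left one have norm $\lesssim K^{-3}$. Since $n_b=n_{b-1}$, the upper left one equals $\Lambda_b^{-1}G_b\Lambda_b$ up to column factors $\exp(\pm K^{-30})$. Using $e^{3/2}<5$, we get $\kappa_b\le1+5\psi_b+1/K$.

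Between cuts we have $\sum\psi_b<1$, so $\prod\kappa_b\le e^6$. By (6) with $\nu_{b-1}$ the first column of $U_{b-1}$, we also have $\prod D_b(1)\le K$. Thus, once a block has arrived, the noise-free $Z$ has entries at least $K^{-9}$. The level is accurate.

*Step 4: counting the cuts.* Suppose that $\iota_r(X_I)\le1/(4N)$. Then $X_I$ has a frame, so $\sigma_r(X_I)\gtrsim1/K$ by (4), (5) and (7). Every product of consecutive blocks has norm $\lesssim K$. Hence every subinterval $I'$ satisfies $\sigma_r(X_{I'})\ge K^{-4}$.

By Lemmas 4.3 and A.2, the interval $I$ contains $\lesssim\log K$ irregular blocks, and $\sum\iota(U_b)\lesssim\log K$ over its frames. It remains to show that a run $b_1,\dots,b_2$ of regular blocks in $I$ contains $\lesssim\log K$ cuts.

Replace each $X_b$ in the run by $X_b-F_b$. Expanding the product shows that it changes in spectral norm by at most
$$NK\Big(\big(1+NK\max_b\|F_b\|_2\big)^H-1\Big)\le K^{-8}.$$
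The new product is $U_{b_2}\big(\prod_{b_1<b\le b_2}G_bD_b\big)W_{b_1}X_{b_1}$. Its $r$-th singular value is at least $K^{-4}/2$, so

$$\prod_{b_1<b\le b_2}|\det G_b|\det D_b\ge K^{-6r}.\tag{10}$$

Starting from $b_1$, end a *segment* whenever $w$ has moved by at least $\frac18$ in $\ell_\infty$ since the segment began. Let $s$ be the number of segments completed by $b_2$. For each segment, including the last incomplete one, put $\xi(l)=\prod D_b(l)$ over its blocks, and let $\bar\xi$ be the mean of $\xi(1),\dots,\xi(r)$.

The product of the $\bar\xi$ over the segments is dominated by one of the martingales of Section A.1. It is therefore at most $K$, except with probability $1/K$ for each $b_1$.

In a completed segment, $|\log(\xi(l)/\xi(1))|\ge\frac19$ for some $l$. Replacing these two numbers by their average and applying the AM–GM inequality gives $\prod_l\xi(l)\le\bar\xi^{\,r}/\cosh^2(1/18)$. For the incomplete segment, AM–GM gives the bound $\bar\xi^{\,r}$. Hence
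$$\prod_{b_1<b\le b_2}\det D_b\le K^r\cosh(1/18)^{-2s}.$$
Combining this with (9) and (10), we obtain
$$s+\sum_{b_1<b\le b_2}(1-|\det S_b|)\lesssim\log K.$$

By (9), $\Psi$ grows by $\lesssim\log K$ on the run. An oscillation of $\frac14$ forces a segment to end, so each $n(l)$ changes at most $s+1$ times. The run therefore contains $\lesssim\log K$ cuts. ∎

### A.3 Supporting Lemmas

**Lemma A.1.** *For $V\in\mathbb R^{N\times r}$ and $\mu>0$, there is a probability vector $\nu$, unchanged by rescaling $V$ or $\mu$, such that every positive matrix $X$ satisfies*
$$\Phi(XV,X\mu)\le\Phi(V,\mu)\,(\mathbf 1^\top X\nu)^r\,e^{-\iota_r(X)/(2N)}.$$

*Proof.* If $V$ has rank below $r$, both sides vanish. Otherwise, let $f_j^\top$ be row $j$ of $V$ divided by $\mu_j$. Put $\omega_j=(\mathbf 1^\top X)_j\mu_j$, and define
$$F=\sum_j\mu_jf_jf_j^\top,\qquad\widetilde F=\sum_j\omega_jf_jf_j^\top,\qquad\nu_j=\frac{\mu_j}{r}f_j^\top F^{-1}f_j.$$
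Then $\det F=\Phi(V,\mu)$. The AM–GM inequality for the eigenvalues of $F^{-1}\widetilde F$ gives $\det\widetilde F\le\det F\cdot(\mathbf 1^\top X\nu)^r$.

Define $f'_i$ and $F'$ in the same way from $(XV,X\mu)$. Each $f'_i$ is the average of the $f_j$ with weights $\widehat X_{ij}\omega_j$. Therefore
$$\widetilde F-F'=\sum_{i,j}\widehat X_{ij}\,\omega_j\,(f_j-f'_i)(f_j-f'_i)^\top.$$
Let $\lambda$ be the largest eigenvalue of $\widetilde F^{-1}(\widetilde F-F')$. Then $\det F'\le(1-\lambda)\det\widetilde F$, so it suffices to show that $\iota_r(X)\le2N\lambda$.

Choose a set $S$ of $r$ indices that maximizes $|\det(\sqrt{\omega_j}f_j)_{j\in S}|$. Take distinct $j,j'\in S$ with $\omega_j\le\omega_{j'}$. Let $c$ satisfy $c^\top f_j=1$ and $c^\top f_h=0$ for the other $h\in S$. Cramer's rule gives $\omega_h(c^\top f_h)^2\le\omega_j$ for every $h$, so $c^\top\widetilde Fc\le N\omega_j$. With $g_i=c^\top f'_i$,
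$$\lambda N\omega_j\ge\omega_j\sum_i\Big(\widehat X_{ij}(1-g_i)^2+\widehat X_{ij'}g_i^2\Big)\ge\frac{\omega_j}2\sum_i\min(\widehat X_{ij},\widehat X_{ij'}).$$
All pairs of columns in $S$ thus have overlap at most $2N\lambda$. ∎

**Lemma A.2.** *Let $X$ be positive with $\sigma_{r+1}(\widehat X)\le\zeta=K^{-13}$.*

*(a) Every frame satisfies $\|(I-UW)\widehat X\|\lesssim\zeta$.*

*(b) A rule using $N^{O(1)}$ operations either returns a frame with $\iota(U)\lesssim\iota_r(X)+\zeta$ or fails. It fails only if $\iota_r(X)\gtrsim1$.*

*Proof.* (a) Write $\widehat X=X_0+\Xi$ with $\operatorname{rank}X_0\le r$ and $\|\Xi\|_2\le\zeta$. Write $U=U_0+\Xi'$ for the corresponding columns. The matrix $WU_0=I-W\Xi'$ has an inverse of norm at most two. Hence $U_0$ spans the range of $X_0$, and $X_0=U_0(WU_0)^{-1}WX_0$. The claim follows from $(I-UW)U_0=-(I-UW)\Xi'$.

(b) In each row of $\widehat X$ whose largest entry is at least $1/(2N)$, mark a column that attains this entry. Greedily choose a maximal set of marked columns with pairwise overlaps at most $\frac12$. Return this set if it is a frame, and fail otherwise.

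We may assume that $\iota_r(X)\le N^{-c}$ for a large absolute $c$, since otherwise there is nothing to prove. Take a frame that attains $\iota_r(X)$. Condition each of its columns on the rows assigned to it. This gives probability vectors $\nu^1,\dots,\nu^r$ with disjoint supports.

By (a) and (7), each column $t$ of $\widehat X$ is close to $URt$, and $Rt$ is a probability vector. Thus there is $\epsilon\lesssim\iota_r(X)+\zeta$ such that every column is within $\epsilon$, in $\ell_1$, of a mixture $\sum_lx_l\nu^l$, and every $\nu^l$ is within $\epsilon$ of a column.

Suppose that $t$ is marked by a row $i$ assigned to $l$. Then $\nu^l_i\ge1/(4N)$ and $\nu^l_i-\epsilon\le t_i\le x_l\nu^l_i+\epsilon$. So $1-x_l\le8N\epsilon$, and $\|t-\nu^l\|_1\le17N\epsilon$. Every $l$ occurs in this way, because $\nu^l$ has an entry of at least $1/N$. The greedy rule therefore selects exactly one column for each $l$, with pairwise overlaps at most $17N\epsilon$. ∎

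**Lemma A.3.** *Let $S$ be a square column-stochastic matrix with $\epsilon=1-|\det S|<\frac15$. Then $S$ is entrywise within $2\epsilon$ of a permutation matrix.*

*Proof.* By Hadamard's inequality, each column has squared Euclidean norm at least $(1-\epsilon)^2$. It therefore has an entry of at least $1-2\epsilon$. If two columns had these entries in the same row, their difference would have norm at most $4\epsilon$. Hadamard's inequality would then give $1-\epsilon\le4\epsilon$, a contradiction. ∎

## B Proofs for Section 5

Constants in this appendix may depend on $L$, $d$, $C$ and the norm, but not on $H$ or on the network.

### B.1 Main Lemmas

**Proof of Lemma 5.2.** We use induction on $\ell$. The case $\ell=0$ is immediate. For $\ell\ge1$, replacing the sub-calls by ideal ones costs $10Rn_\ell\rho_{\ell-1}$. Their histories are then independent of the hidden state, given their arguments.

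A position in a higher tier stays fixed and fires with probability $q_\ell$ in each attempt. Now consider an attempt that starts from $x\in\mathcal S_\ell$. After the write phase, the position is $(x,1)$ with probability $\epsilon^v/2$, it is $(x,2)$ with probability $\epsilon^{R-v}/2$, and otherwise it is $x$. The two branches therefore fire with probabilities $q_\ell\epsilon^{v-i}$ and $q_\ell\epsilon^{j-v}$.

If $v=i$, the first branch fires with probability exactly $q_\ell$ and leads to $g(x)$. If $v=j$, the second fires with probability exactly $q_\ell$ and leads to $x$. In both cases, the other branch fires with probability at most $q_\ell\epsilon$. Without a firing, the final position is $x$.

Each attempt is thus within $q_\ell\epsilon$ of an ideal attempt that ends at $\gamma(x)$. The last action of the gate turns $\Gamma(x)$ into $h(x)$. ∎

**Proof of Lemma 5.3.** Equip $\mathbb R^{d+1}$ with the norm $\max(\|z\|,|s|)$, and let $\mathcal B$ be the unit ball of the induced matrix norm. Let $c'$ bound $\|\phi+e\|$. Represent one step of a layer by
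$$\frac1{1+c'/H}\begin{pmatrix}A&(\phi+e)/H\\0&1\end{pmatrix}\in\mathcal B,$$
acting on $(z/H,1)$. The set $\mathcal B$ is closed under products. Over at most $H$ steps, the scalar factors multiply to at least $e^{-c'}$, and states have norm $O(H)$. Changing a product by $\Delta$ therefore changes the resulting state by $O(H\Delta)$.

Call a random pair $(Y,\gamma)\in\mathcal B\times A_5$ *$\Delta$-blind* if two conditions hold:

- every value of $\gamma$ has probability at least $3^{-60}$;
- on some extension of the probability space, there is $\bar Y\in\mathcal B$, independent of $\gamma$, with $\mathbb E\|Y-\bar Y\|\le\Delta$.

Take $\Delta_0$ and $m$ from Lemma B.1 with $c=C+L+2$. Partition $\mathcal B$ into $Q$ cells of diameter at most $\Delta_0/60$. Set $R=Q^2+1$ and $m'=m\lceil\log^2H\rceil$.

Let $\chi_\ell$ be the supremum, over reachable starting states and pairs of arguments, of the total variation distance between the laws of the first $\ell$ layers after an ideal $\mathrm{Gate}_\ell$. Then $\chi_0=0$. We prove that
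$$\chi_\ell\le2H\chi_{\ell-1}+O(H^{-L-1}),\tag{11}$$
which gives $\chi_L=O(H^{-2})$.

*Step 1: removing the lower layers.* Modify each sub-call as follows. Draw the final state of the first $\ell-1$ layers as if the argument were the identity. Then draw the sub-call's layer-$\ell$ matrix from its conditional law, given the true argument and the initial and final lower states. Any $\mathcal B$-valued version of this conditional law will do. All modifications together cost at most $H\chi_{\ell-1}$ in total variation, for each of the two arguments being compared.

Define the *record* of the gate, up to but excluding its last action. It consists of all $i,j,g$, all firings, the lower states at all times not interior to a sub-call, and the layer-$\ell$ noise outside the sub-calls.

In the modified process, the law of the record does not depend on which element of each pair $\{i,j\}$ is $v$. Given the record, the *private data* of the attempts are independent. These data are $v$ and the layer-$\ell$ matrix of the write phase. The matrices of the other phases are determined by the record.

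*Step 2: finding ambiguous attempts.* Consider one attempt, given the record up to the end of its write phase. Let $p_v$ be the conditional law of the cell that contains its write matrix, given $v$. This law does not depend on the other element of the pair, on $g$, or on the firing.

Classify each $v$ by a most likely cell of $p_v$ and by $\lfloor\log_2(1/p)\rfloor$, where $p\ge1/Q$ is the probability of that cell. There are at most $Q^2<R$ classes. Hence some two values of $v$ give one cell probabilities that are at least $1/Q$ and within a factor of two of each other.

Fix a list that runs through the 60 elements of $A_5$, repeated $m$ times. Process the attempts in order, exposing the record and the cell of each. Let $\omega$ be the product of the labels of the attempts discarded so far. *Keep* the current attempt if the list is not exhausted and:

- the test fired;
- $p_i$ and $p_j$ give the exposed cell probabilities within a factor of two;
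- $\omega^{-1}g\omega$ is the next element of the list.

Otherwise, *discard* it and expose all its private data.

Until the list is exhausted, each attempt is kept with conditional probability at least $q_\ell/(60QR^2)$. Divide the $m'/q_\ell$ attempts into $60m$ stretches of nearly equal length. A union bound over these stretches shows that the list is exhausted, except with probability $e^{-\Omega(\log^2H)}$.

Condition on all exposed data, and suppose that the list is exhausted. Every decision used only exposed data, so the private data of the kept attempts remain independent. In each kept attempt, $v=i$ has probability between $\frac13$ and $\frac23$.

Divide the attempts into $m$ consecutive batches with 60 kept attempts each. Give each batch the product of its matrices and the product of the conjugated labels $\omega^{-1}\gamma\omega$ of its kept attempts. This label has the form $\prod_{g\in A_5}g^{\beta_g}$ with independent bits $\beta_g$, so it takes each value with probability at least $3^{-60}$. The matrix is within $\Delta_0$ of a fixed element of $\mathcal B$, because only 60 of its factors are unknown and each lies in a known cell.

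The batches are therefore independent $\Delta_0$-blind pairs. Moreover, $\Gamma$ equals the final value of $\omega$, which is exposed, times the product of the batch labels.

*Step 3: the last action.* Let $Y$ be the product of the batch matrices. By Lemma B.1, $\Gamma$ is within $H^{-c}$ of uniform, and $\mathbb E\|Y-\bar Y\|\le H^{-c}$ for some $\bar Y$ independent of $\Gamma$.

Replacing $Y$ by $\bar Y$ moves the layer-$\ell$ state by $O(H^{1-c})$ in expectation. The last step adds uniform noise of size $H^{-C}$, so this replacement changes the final law by $O(H^{1+C-c})=O(H^{-L-1})$.

After the replacement, the final state of the first $\ell$ layers depends on $h$ only through $u=h\Gamma^{-1}$. For every $h$, this element is independent of $\bar Y$ and within $H^{-c}$ of uniform. The law of the exposed data does not depend on $h$ either. This proves (11). ∎

### B.2 Supporting Lemma

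**Lemma B.1.** *There is $\Delta_0>0$ with the following property. For every constant $c>0$, there is $m=\exp(O((\log\log H)^2))$ such that the product of $m$ independent $\Delta_0$-blind pairs is $H^{-c}$-blind. Its label is within $H^{-c}$ of uniform in total variation.*

*Proof.* Let $\Delta\le\Delta_0$ and $w=\lceil c_1\log(1/\Delta)\rceil$, where $c_1$ is a large constant. We show that the product $(Y,\gamma)$ of $w$ independent $\Delta$-blind pairs is $\Delta^{3/2}$-blind, with label within $\Delta^2$ of uniform. The lemma follows after $O(\log\log H)$ rounds, each with $w=O(\log H)$.

Choose the triples $(Y_t,\gamma_t,\bar Y_t)$ to be independent, and put
$$Z_t=\bar Y_w\cdots\bar Y_{t+1}(Y_t-\bar Y_t)\bar Y_{t-1}\cdots\bar Y_1.$$
All factors $Y_t$ and $\bar Y_t$ are non-expansive. Telescoping twice gives
$$\Big\|Y-\bar Y_w\cdots\bar Y_1-\sum_tZ_t\Big\|\le\sum_{s<t}\|Y_s-\bar Y_s\|\,\|Y_t-\bar Y_t\|.$$
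The right side has expectation at most $w^2\Delta^2$.

Round $Z_t/\Delta^2$ to an integer matrix $\Sigma_t$, and put $\Sigma=\sum_t\Sigma_t$. Let $Y^*$ be a nearest point of $\mathcal B$ to $\bar Y_w\cdots\bar Y_1+\Delta^2\Sigma$. Then $\mathbb E\|Y-Y^*\|=O(w^2\Delta^2)$. The possible values of $\Sigma$ are distinct modulo some integer $p=O(w/\Delta^2)$.

Condition on all $\bar Y_t$. The pairs $(\Sigma_t,\gamma_t)$ are then independent, and each $\gamma_t$ keeps its law. Let $\chi$ be a character of $\mathbb Z_p^{(d+1)^2}$, and let $\rho$ be a nontrivial irreducible unitary representation of $A_5$. Then
$$\mathbb E[\chi(\Sigma_t)\rho(\gamma_t)]=\sum_g\mathbb P[\gamma_t=g]\,\lambda_g\,\rho(g),\qquad|\lambda_g|\le1.$$
If this operator had norm one, there would be a unit vector $x$ for which all $\lambda_g\rho(g)x$ are the same unit vector. Then $x$ would span an invariant line. This is impossible, since $A_5$ has no nontrivial one-dimensional representation. By compactness, the norm is at most $1-c_2$ for an absolute $c_2>0$.

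By independence, the corresponding Fourier coefficient of $(\Sigma,\gamma)$ has norm at most $(1-c_2)^w$. Fourier inversion gives
$$\Big|\mathbb P[\Sigma=\sigma,\gamma=g]-\tfrac1{60}\mathbb P[\Sigma=\sigma]\Big|\le(1-c_2)^w.$$
For $c_1$ large enough, these differences sum to at most $60p^{(d+1)^2}(1-c_2)^w\le\Delta^2$.

Removing the conditioning, we find that $(Y^*,\gamma)$ is within $\Delta^2$ of a law under which $\gamma$ is uniform and independent of $Y^*$. A maximal coupling, conditional on $\gamma$, yields $\bar Y\in\mathcal B$ that is independent of $\gamma$ and equals $Y^*$ except with probability $O(\Delta^2)$. Hence
$$\mathbb E\|Y-\bar Y\|=O(w^2\Delta^2)\le\Delta^{3/2},$$
provided that $\Delta_0$ is small enough. Finally, the lower bound $3^{-60}$ on the label probabilities is preserved under independent products. ∎
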